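\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Test-Time Queries Remove the Curse of Intrinsic Dimension\\ in Diffusion-Based Regression on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function in the diffusion space of a known $d$-dimensional manifold can be learned from $m$ noisy labels with squared error of order $(\log m)^{d/2}/m$. When the heat kernel must be estimated, existing guarantees need $m^{\Omega(d)}$ unlabeled points to approach this accuracy. We study learners that may ask for the point of the manifold nearest to a location of their choice. Suppose there are $N\ge m$ inputs, $N$ such queries during training, and $Q\le N$ queries after the test point is revealed. We prove that the minimax risk over manifolds of dimension $d\ge3$, bounded volume and reach at least one is
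\[
\frac{(\log m)^{d/2}}{m}+N^{-6/d}(Q+1)^{-1+2/d},
\]
up to logarithmic factors in the second term. Without test-time queries, the known-manifold rate thus costs about $m^{d/6}$ unlabeled points, however they are chosen. With them, linearly many suffice in every dimension. We also give a spectral algorithm that runs in nearly linear time and attains the known-manifold risk with its exact constant, for every standard filter.
\end{abstract}

\section{Introduction}

High-dimensional inputs often lie on a manifold $\M\subset\R^D$ of much smaller dimension $d$, and methods that use this structure converge at rates governed by $d$ rather than $D$. This does not end the curse of dimensionality, because $d$ may itself be large. We ask when $d$, too, can be removed from the exponent.

We consider nonparametric regression from $m$ labeled points. The target lies in the diffusion space of $\M$, which is the reproducing kernel Hilbert space of its heat kernel. If $\M$ is known, spectral algorithms \cite{BPR} with this kernel have squared error of order
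\[
\alpha_m=(\log m)^{d/2}/m,
\]
see \cite{MRD,XS}. The power of $m$ in this known-manifold rate does not depend on $d$.

The heat kernel is rarely available. Xia, Jiang and Shi \cite{XJS}, building on \cite{DWW}, replace it by $K$ eigenpairs of a graph Laplacian on $N$ labeled and unlabeled inputs. For a source exponent $r>1$ and any $a>0$, they state the pointwise error bound
\[
\tilde O\Big(m^{-\frac12+a}+m^{1+\frac3{2r+1}}\big(K^{-1}+(\log N/N)^{\frac1{2d+8}}\big)\Big).
\]
Its second term falls below $m^{-1/2}$ only if $N\ge m^{3d+12}$, so the curse reappears in the unlabeled sample. It persists in later work. Cheng and Wu \cite{CW} estimate the heat semigroup at rate $N^{-2/(d+6)}$ up to logarithms, and the minimax rates for eigenfunctions of weighted Laplacians also deteriorate with $d$ \cite{CD,GLV}. Other graph-based approximations of the heat kernel are studied in \cite{HHS,HMKY,PLSC}. The value of unlabeled data under manifold assumptions is discussed in \cite{LW,Niyogi,SY}.

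Graph methods examine the geometry once, at the same resolution everywhere. We let the learner choose where to look. A \emph{query} is a location near $\M$, and the answer is, up to a small error, the nearest point of $\M$. Nearest-neighbor search in a dense unlabeled pool answers such queries. So does a numerical projection onto a constraint set. The learner has $N\ge m$ random inputs, makes $N$ queries during training, and makes $Q\le N$ more after seeing the test point. Our main result, Theorem \ref{thm:main}, shows that the minimax risk over manifolds of reach at least one is
\begin{equation}\label{eq:rate}
\frac{(\log m)^{d/2}}m+N^{-6/d}(Q+1)^{-1+2/d},
\end{equation}
up to logarithms in the second term. Ignoring logarithms, the known-manifold rate is therefore attainable exactly when
\[
N^6(Q+1)^{d-2}\ge m^d .
\]
A learner with $Q=0$ needs $N\ge m^{d/6}$. This covers every graph Laplacian method and every precomputed kernel, even one built from adaptively chosen points. On the other hand, $N=m$ suffices if the learner may explore the manifold from the test point. For $d\ge6$, the number of test-time queries that is then necessary and sufficient is $m^{(d-6)/(d-2)}$. Theorem \ref{thm:fast} adds that a simpler version of our algorithm takes time $Dm(\log m)^C$ and is asymptotically minimax including the constant. Neither result needs eigenvalue gaps or bounds on derivatives of the curvature.

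Several ingredients come from numerical analysis. We solve the heat equation by a von Neumann--Ulam walk on a parametrix expansion, in the tradition of \cite{BK}; see also \cite{BJL}. Subtracting a deterministic approximation and sampling the remainder at several scales is Heinrich's method for integral equations and elliptic problems \cite{H98,H06}. Simulated Brownian paths were used to build heat kernel Gaussian processes on known domains in \cite{Niu}, and closest-point projections drive the Monte Carlo solver of \cite{HSSZ}. In our problem the operator itself is unknown and the initial condition must be recovered from noisy labels. The lower bound must also account for what those labels reveal about the geometry.

Section \ref{sec:background} collects notation and describes the walk. Section \ref{sec:main} gives the algorithm and the main theorems, which are proved in Section \ref{sec:analysis}. The appendices contain the proofs of the geometric and analytic tools.

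\section{Notations and Theoretical Backgrounds}\label{sec:background}

Fix $d\ge3$, numbers $t,R,\sigma>0$, and $V\ge2(8\pi)^d$. Put $s=t/2$. The positive constants $c,C$ depend only on $d,t,R,\sigma,V$ and may change from line to line. We always assume $N\ge m\ge C$. Unless stated otherwise, $o(\cdot)$ refers to $m\to\infty$ and is uniform in all quantities other than these five. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an operator norm or an $L^2(\nu)$ norm. For $v$ on $\R^D$, let $\|v\|_{C^2}=\sup(|v|+|\nabla v|+\|\nabla^2v\|)$.

\subsection{Manifold and Heat Kernel}

Let $\mathbb M$ be the class of compact, connected, smooth $d$-dimensional submanifolds of $\R^D$ without boundary, with reach at least $1$ and volume at most $V$. For $\M\in\mathbb M$, let $\nu$ be the uniform probability measure and $\pr$ the nearest-point map. Let $\Pi_x$ be the orthogonal projector onto $T_x\M$, and $\Pi_x^\perp=I-\Pi_x$. We use the following facts from \cite{Federer,BLW}. For $x,y\in\M$,
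\begin{equation}\label{eq:reach}
|\Pi_x^\perp(y-x)|\le\tfrac12|y-x|^2,\qquad \|\Pi_x-\Pi_y\|\le|x-y|,
\end{equation}
and the first inequality characterizes reach at least $1$. The second fundamental form has norm at most $1$. The geodesic distance satisfies $d_\M(x,y)\le2|x-y|$ if $|x-y|\le1$. The map $\pr$ is $2$-Lipschitz within distance $1/2$ of $\M$. Since $x+z-\pr(x+z)$ is normal at $\pr(x+z)$, these facts give
\begin{equation}\label{eq:pr}
|\pr(x+z)-x-\Pi_xz|\le4|z|^2\qquad(x\in\M,\ |z|\le1/2).
\end{equation}

A \emph{frame} at $x$ is a $D\times d$ matrix $E$ with orthonormal columns spanning $T_x\M$. By \eqref{eq:reach},
\begin{equation}\label{eq:bilip}
|y-y'|\le2|E^T(y-y')|\qquad\text{for }y,y'\in\M\cap \overline B(x,1/4).
\end{equation}
Hence $y\mapsto E^T(y-x)$ is a chart on $\M\cap B(x,1/4)$ whose image contains $\{|\xi|<1/8\}$. We denote its inverse by $\Psi_{x,E}$. At $y=\Psi_{x,E}(\xi)$, the metric and the volume element are
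\begin{equation}\label{eq:metric}
\mathsf g=(E^T\Pi_yE)^{-1},\qquad\gamma=\sqrt{\det\mathsf g},\qquad\text{and}\quad\|\mathsf g-I\|+|\gamma-1|\le C|\xi|^2.
\end{equation}
In particular $cr^d\le\nu(B(x,r))\le Cr^d$ for $r\le1/16$.

Let $\Delta=-\dv\nabla$ and $P_u=e^{-u\Delta}$, and let $H_u$ be the heat kernel with respect to volume. The Ricci curvature is at least $-2(d-1)$. The Li--Yau estimates \cite{LY,Davies} therefore give, for $0<u\le t$,
\begin{equation}\label{eq:heat}
H_u(x,y)+\sqrt u\,|\nabla_yH_u(x,y)|\le C\Gamma_u(x,y),\qquad\Gamma_u(x,y)=u^{-d/2}e^{-c\,d_\M(x,y)^2/u},
\end{equation}
and $\int_\M\Gamma_u(x,y)\,dy\le C$. Let $(\mu_k,\varphi_k)$ be the eigenpairs of $\Delta$, orthonormal in $L^2(\nu)$, and let $\mathcal N(\Lambda)=\#\{k:\mu_k\le\Lambda\}$. For each fixed $\M$, Weyl's law reads
\begin{equation}\label{eq:weyl}
\frac{\sigma^2}{m}\,\mathcal N\Big(\frac{\log m}t\Big)\sim\kappa_\M\alpha_m,\qquad\kappa_\M=\frac{\sigma^2\vol\M}{(4\pi t)^{d/2}\,\Gamma(d/2+1)}.
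\end{equation}

\subsection{Diffusion Space and Regularization Family}

As in \cite{XJS}, the diffusion space is $\mathcal H_t=e^{-t\Delta/2}L^2$. The target belongs to the ball
\[
\mathcal F_\M=\{P_sg:\|g\|\le R\}.
\]
The power spaces $\mathcal H_t^a$ of \cite{XJS} coincide with $\mathcal H_{at}$, so they are covered by changing $t$. A \emph{regularization family} is a family of functions $g_\lambda\ge0$ on $[0,\infty)$ with
\begin{equation}\label{eq:filter}
ug_\lambda(u)\le1,\qquad g_\lambda(u)\le1/\lambda,\qquad(1-ug_\lambda(u))\sqrt u\le\sqrt\lambda .
\end{equation}
Ridge regression, spectral cut-off and gradient flow are examples.

\subsection{Unlabeled Data and Queries}

The inputs $x_1,\dots,x_N$ and the test point $X$ are independent with law $\nu$. The first $m$ inputs carry labels $y_i=f^*(x_i)+\zeta_i$, with independent noise $\zeta_i\sim N(0,\sigma^2)$. Our upper bounds use only the mean and variance of the noise.

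A \emph{$\delta$-oracle} is a measurable map $\mathcal O:\R^D\to\R^D$ such that
\[
|\mathcal O(z)-\pr(z)|\le\delta\qquad\text{whenever }\dist(z,\M)\le1/2 .
\]
For such $z$ and any $y\in\M$, \eqref{eq:reach} shows that $|z-y|^2-\dist(z,\M)^2$ lies between $\frac12|y-\pr z|^2$ and $\frac32|y-\pr z|^2$. Nearest-neighbor search in a $\delta/2$-dense subset of $\M$ is therefore a $\delta$-oracle.

An \emph{$(N,Q)$-learner} is a randomized procedure that receives the inputs and labels and makes at most $N$ adaptive queries to $\mathcal O$ on average. It then receives $X$, makes at most $Q$ further queries on average, and outputs $\hat f(X)$. The minimax risk is
\[
\mathcal R_\delta(m,N,Q)=\inf_{(N,Q)\text{-learners}}\ \sup_{\M\in\mathbb M,\ f^*\in\mathcal F_\M,\ \mathcal O}\E|\hat f(X)-f^*(X)|^2 .
\]
A transductive method that treats $X$ as one more unlabeled point has $Q=0$.

\subsection{Local Geometry and Heat Flow Estimation}

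Set
\[
\varrho=\frac1{\sqrt{\log m}\,\log\log m},\qquad h=\Big(\frac{\log^2N}N\Big)^{1/d},\qquad\tau=N^{-11},
\]
and assume $\delta\le\tau^2$. Choose greedily a maximal $\varrho$-separated subset $c_1,\dots,c_q$ of the first $\lceil\sqrt m\rceil$ inputs. We call these points \emph{landmarks}. Let $\mathcal C_j\subset\M$ be their Voronoi cells, let $I_j=\{i\le m:x_i\in\mathcal C_j\}$, and let $\hat p_j=|I_j|/m$.

Let $\mathcal G$ be the event that the first $\lceil\sqrt m\rceil$ inputs are $\varrho$-dense in $\M$, all $N$ inputs are $h$-dense, and $|\hat p_j-\nu(\mathcal C_j)|\le m^{-1/3}$ for all $j$. A covering argument and Hoeffding's inequality give $\mathbb P(\mathcal G^c)\le m^{-2}$. On $\mathcal G$ the landmarks are $2\varrho$-dense, $q\asymp\varrho^{-d}$, and $\nu(\mathcal C_j)\asymp1/q$.

Charts can be evaluated with few queries, as we show in Appendix \ref{app:local}.

\begin{lemma}\label{lem:local}
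Assume $\mathcal G$. Let $\dist(\tilde x,\M)\le\delta$ and $x=\pr\tilde x$. With $d$ queries one can compute a matrix $\tilde E$ with orthonormal columns that is within $C\tau$ of a frame $E$ at $x$. Given $|\xi|\le1/16$, another $C\log N$ queries yield a point $\tilde y$ with $\dist(\tilde y,\M)\le\delta$ and $|\tilde y-\Psi_{x,E}(\xi)|\le C\tau$.
\end{lemma}

Now consider the equation
\begin{equation}\label{eq:pde}
\partial_Tw+\Delta w=F_0+\dv F_1\quad\text{on }[0,s]\times\M,\qquad w(0,\cdot)=0,
\end{equation}
where $F=(F_0,F_1)$ is smooth and $F_1$ is a tangent field. We call $F$ \emph{accessible with size $B$} if $F(T,y)=\mathfrak F(T,y,\Pi_y)$ for a function $\mathfrak F$ known to the learner that satisfies
\begin{equation}\label{eq:access}
|\mathfrak F|\le B,\qquad|\mathfrak F(T,y',\Pi')-\mathfrak F(T,y,\Pi_y)|\le BN^3\big(|y'-y|+\|\Pi'-\Pi_y\|\big)
\end{equation}
for all $y\in\M$, $y'\in\R^D$ and orthogonal projectors $\Pi'$ of rank $d$. The following result is proved in Appendix \ref{app:walk}.

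\begin{theorem}\label{thm:walk}
Assume $\mathcal G$, and let $F$ be accessible with size $B$. Let $x\in\M$, and suppose we are given $\tilde x$ with $\dist(\tilde x,\M)\le\delta$ and $|\tilde x-x|\le\tau\log N$. There is a randomized procedure, called a \emph{walk}, that returns $\Xi=(\Xi_0,\Xi_1)\in\R\times\R^D$ with
\[
|\E\,\Xi-(w,\nabla w)(s,x)|\le B/N,\qquad\E|\Xi|^2\le CB^2\log^2N .
\]
It evaluates $\mathfrak F$ at most once. On average it uses at most $C\log N$ queries and $D(\log N)^C$ other operations.
\end{theorem}

Operations are counted in real arithmetic. Random draws and evaluations of fixed scalar functions have unit cost, and diagonalizing a $k\times k$ matrix costs $O(k^3)$.

\section{Main Results}\label{sec:main}

\subsection{Query-Based Spectral Algorithm}

The variance of a walk depends on the size of the source. We reduce it by subtracting an approximate solution of the heat equation, which we call a \emph{control}.

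\begin{lemma}\label{lem:control}
Let $\beta=1$, or let $\beta=h^2$ and $D\le N$. There is a linear map $v\mapsto U_v(T,x)$ on smooth, compactly supported functions on $\R^D$, determined by the inputs without any query, such that on $\mathcal G$:
\begin{enumerate}
\item[(i)] $\|U_v(0,\cdot)-v\|_{L^\infty(\M)}\le Ch^2\|v\|_{C^2}$;
\item[(ii)] $w_v(T,\cdot)=P_TU_v(0,\cdot)-U_v(T,\cdot)$ solves \eqref{eq:pde} with an accessible source of size $C\beta\|v\|_{C^2}$.
\end{enumerate}
\end{lemma}

For $\beta=1$ we take $U_v(T,x)=v(x)$. For $\beta=h^2$ we use the heat flow on a manifold fitted to the inputs; see Appendix \ref{app:control}.

Fix a smooth $\varsigma:\R\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$. Put $\varsigma_l(x)=\varsigma(|x-c_l|^2/\varrho^2)$ and $\chi_l=\varsigma_l\prod_{k<l}(1-\varsigma_k)$. On $\mathcal G$, the $\chi_l$ form a partition of unity on $\M$. For $\theta\in\R^q$ define
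\begin{equation}\label{eq:features}
v_\theta=\sqrt q\sum_l\theta_l\chi_l,\qquad\bar v_\theta=U_{v_\theta}(0,\cdot),\qquad f_\theta=P_s\bar v_\theta=U_{v_\theta}(s,\cdot)+w_{v_\theta}(s,\cdot).
\end{equation}
Then $\|v_\theta\|_{C^2}\le(\log m)^C|\theta|$. We fit $f_\theta$ to the cell averages of the labels, using
\[
(Sf)_j=\frac{\sqrt{\hat p_j}}{|I_j|}\sum_{i\in I_j}f(x_i),\qquad Y_j=\frac{\sqrt{\hat p_j}}{|I_j|}\sum_{i\in I_j}y_i,\qquad A\theta=Sf_\theta .
\]

To evaluate the fitted function we use a hierarchy of nets. Let $r_j=2^{-j}/32$, and let $J$ be the largest index with $r_J\ge\min\{1/32,\,h(Q+1)^{1/d}\}$. For $0\le j\le J$, let $\mathcal X_j$ be a maximal $r_j$-separated subset of the inputs. The \emph{parent} of a point of $\mathcal X_j$ is its nearest point in $\mathcal X_{j-1}$. The parent of the test point is its nearest point in $\mathcal X_J$.

\begin{algorithm}[ht]
\caption{Query-based spectral algorithm}\label{alg}
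\begin{algorithmic}
\STATE \textbf{Input:} inputs, labels, oracle, regularization family $g_\lambda$, control with parameter $\beta$.
\STATE \textbf{Step 1.} Compute the landmarks and the vector $Y$.
\STATE \textbf{Step 2.} Compute an estimate $\hat A$ of $A$ by walks from labeled inputs (Lemma \ref{lem:matrix}).
\STATE \textbf{Step 3.} Put $\lambda=\alpha_m/\log\log m$, $\hat\theta=g_\lambda(\hat A^T\hat A)\hat A^TY$, $v=v_{\hat\theta}$ and $e=w_v(s,\cdot)$.
\STATE \textbf{Step 4.} For each $j\le J$ and $x\in\mathcal X_j$, use $n_j=\lfloor Nr_j^d/\log^3N\rfloor$ walks to estimate $e(x)$ if $j=0$, and $e(x)-e(\text{parent of }x)$ if $j\ge1$ (Lemma \ref{lem:eval}).
\STATE \textbf{Step 5.} Given $X$, use $\lfloor Q/\log^2N\rfloor$ walks to estimate $e(X)-e(\text{parent of }X)$.
\STATE \textbf{Output:} $U_v(s,X)$ plus the estimates for $X$ and its ancestors, clipped to $[-\log m,\log m]$.
\end{algorithmic}
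\end{algorithm}

If some step is undefined, which can happen only off $\mathcal G$, the output is $0$. The \emph{fast version} of Algorithm \ref{alg} takes $N=m$ and $\beta=1$. It omits Step 4, and it estimates $e(X)$ directly by averaging $\Xi_0$ over $m(\log m)^C$ walks from $X$.

\subsection{Convergence Results}

Our main theorem determines the value of labels, of training-time geometry and of test-time geometry. Put $\Lambda=t^{-1}\log(m\log m)$.

\begin{theorem}\label{thm:main}
Let $C\le m\le N$, $0\le Q\le N$, $2d+1\le D\le N$ and $0\le\delta\le N^{-22}$. Then
\[
c\Big(\alpha_m+\frac{N^{-6/d}}{(Q+1)^{1-2/d}}\Big)\le\mathcal R_\delta(m,N,Q)\le C\alpha_m+(\log N)^C\frac{N^{-6/d}}{(Q+1)^{1-2/d}} .
\]
More precisely, Algorithm \ref{alg} with $\beta=h^2$ and any regularization family is an $(N,Q)$-learner, and it satisfies
\begin{equation}\label{eq:upper}
\big(\E|\hat f(X)-f^*(X)|^2\big)^{1/2}\le\Big(\frac{\sigma^2\mathcal N(\Lambda)}m+o(\alpha_m)\Big)^{1/2}+\frac{(\log N)^CN^{-3/d}}{(Q+1)^{1/2-1/d}} .
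\end{equation}
\end{theorem}

Theorem \ref{thm:main} counts samples and queries, and we make no claim about the time needed to compute its control. At the price of logarithmic factors in the number of queries, the known-manifold risk can be attained in nearly linear time.

\begin{theorem}\label{thm:fast}
Let $D>d$ be arbitrary and $\delta\le m^{-22}$. On average, the fast version uses at most $m(\log m)^C$ queries and $Dm(\log m)^C$ operations for training and one prediction. For every fixed $\M\in\mathbb M$ and every regularization family, as $m\to\infty$,
\[
\sup_{f^*\in\mathcal F_\M}\E|\hat f(X)-f^*(X)|^2=(\kappa_\M+o(1))\frac{(\log m)^{d/2}}m .
\]
No estimator has a smaller constant, even if it knows $\M$. Moreover, $\E|\hat f(x)-f^*(x)|^2\le C(\log m)^d/m$ for every $\M\in\mathbb M$, $f^*\in\mathcal F_\M$ and $x\in\M$.
\end{theorem}

\begin{remark}
If training is limited to $N=m^a$, the known-manifold rate requires $Q+1\ge m^{(d-6a)/(d-2)}$ up to logarithms. This exponent tends to $1$ as $d\to\infty$. Thus the nearly linear prediction cost in Theorem \ref{thm:fast} has the best exponent that holds in all dimensions, for any fixed polynomial training budget.
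\end{remark}

\begin{remark}
The exponent $22$ is not optimized, and the logarithmic gap in Theorem \ref{thm:main} remains open. If the oracle is a search in an unlabeled pool, the pool must be dense, and our bounds concern the number of its points that are retrieved. The lower bound is a worst case over the reach class and says nothing about smoother subclasses.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

We split $\hat f-f^*$ into the estimation error $f_{\hat\theta}-f^*$ and the evaluation error $\hat f-f_{\hat\theta}$. We bound these in turn, and then prove the lower bounds.

\subsection{Estimation Error Analysis}

\begin{lemma}\label{lem:matrix}
Step 2 can be carried out with $(\log N)^C(1+\beta^2m)$ walks, without using the labels, so that on $\mathcal G$ we have $\|\hat A-A\|\le m^{-1/2}$ with conditional probability at least $1-m^{-2}$.
\end{lemma}

\begin{proof}
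By \eqref{eq:features}, $A_{jl}$ is $\sqrt{q\hat p_j}$ times the mean of $U_{\chi_l}(s,x_i)+w_{\chi_l}(s,x_i)$ over $i\in I_j$. The first summand is known. For the second, run a walk from a uniformly chosen $x_i$, $i\in I_j$. By Theorem \ref{thm:walk}, $\Xi_0$ has bias at most $(\log m)^C/N$ and second moment at most $\beta^2(\log N)^C$. Take the median of $C\log m$ independent averages, each over $\lceil\beta^2m(\log N)^C\rceil$ walks. It has error at most $m^{-1/2}q^{-2}$ except with probability $m^{-3}$. A union bound over the $q^2$ entries finishes the proof.
\end{proof}

The next lemma shows that polylogarithmically many crude features, once diffused, are as good as the true eigenfunctions.

\begin{lemma}\label{lem:est}
Condition on inputs in $\mathcal G$ and on a matrix $\hat A$ with $\|\hat A-A\|\le m^{-1/2}$. Then
\[
\E\|f_{\hat\theta}-f^*\|^2\le\frac{\sigma^2\mathcal N(\Lambda)}m+o(\alpha_m)\le C\alpha_m,\qquad\E\|f_{\hat\theta}-f^*\|_\infty^2\le\frac{C(\log m)^d}m,
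\]
and $\E|\hat\theta|^2\le C(\log\log m)^{d+1}$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the orthogonal projector onto $\mathcal B=\operatorname{span}\{\varphi_k:\mu_k\le\Lambda\}$, and put $\epsilon^2=\alpha_m/\log m\ge1/m$. By \eqref{eq:heat}, $\sum_ke^{-\mu_k/\Lambda}\varphi_k(x)^2\le C\Lambda^{d/2}$. It follows that $\mathcal N(\Lambda)\le C\Lambda^{d/2}$, and that for $\psi\in\mathcal B$ and $g\in L^2$,
\begin{equation}\label{eq:tail}
\|\psi\|_\infty\le C\Lambda^{d/4}\|\psi\|,\qquad\|P_s(I-\mathcal E)g\|_\infty\le Ce^{-s\Lambda}\Lambda^{d/4}\|g\|\le C\epsilon\|g\| .
\end{equation}

\emph{Cell averages determine the norm.} Write $\psi\in\mathcal B$ as $P_{1/\Lambda}g$ with $\|g\|\le C\|\psi\|$. Let $\operatorname{osc}\psi(x)$ be the supremum of $|\psi(x')-\psi(x)|$ over $x'\in\M$ with $|x'-x|\le4\varrho$. Since $\varrho\sqrt\Lambda\to0$, \eqref{eq:heat} gives
\[
\operatorname{osc}\psi(x)\le C\varrho\sqrt\Lambda\int\Gamma_{1/\Lambda}(x,y)|g(y)|\,dy,
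\]
with a smaller constant $c$ in $\Gamma$. By Schur's test, $\|\operatorname{osc}\psi\|=o(1)\|\psi\|$. The step function whose value on $\mathcal C_j$ is the mean of $\psi(x_i)$ over $I_j$ differs from $\psi$ by at most $\operatorname{osc}\psi$. Also $\hat p_j/\nu(\mathcal C_j)=1+o(1)$. Hence $|S\psi|=(1+o(1))\|\psi\|$. Using $|Sf|\le\|f\|_\infty$ and \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:norming}
\|P_sg\|\le(1+o(1))|SP_sg|+C\epsilon\|g\|\qquad(g\in L^2).
\end{equation}

\emph{The features reproduce the target.} Jensen's inequality gives $\|v_\theta\|\le C|\theta|$. Lemma \ref{lem:control}(i) gives $\|\bar v_\theta-v_\theta\|_\infty=o(1)|\theta|$. For $\psi\in\mathcal B$ put $\theta(\psi)_l=\psi(c_l)/\sqrt q$. The oscillation bound yields $|\theta(\psi)|\le C\|\psi\|$ and $\|\bar v_{\theta(\psi)}-\psi\|=o(1)\|\psi\|$. So the linear map $\psi\mapsto\mathcal E\bar v_{\theta(\psi)}$ is invertible on $\mathcal B$, with inverse of norm at most $2$. Write $f^*=P_sg^*$ with $\|g^*\|\le R$. There is then $\theta^*$ with $\mathcal E\bar v_{\theta^*}=\mathcal Eg^*$, and by \eqref{eq:tail},
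\begin{equation}\label{eq:repro}
|\theta^*|\le C,\qquad\|f_{\theta^*}-f^*\|_\infty\le C\epsilon .
\end{equation}

\emph{The filter.} By \eqref{eq:repro}, $Y=\hat A\theta^*+b+\bar\zeta$, where $|b|\le C\epsilon$ and $\bar\zeta$ is centered with covariance $\sigma^2I/m$. By \eqref{eq:filter}, $\|g_\lambda(\hat A^T\hat A)\hat A^T\|\le\lambda^{-1/2}$ and $\|g_\lambda(\hat A^T\hat A)\hat A^T\hat A\|\le1$. Therefore
\[
\E|\hat\theta|^2\le C\Big(1+\frac{\epsilon^2}\lambda+\frac q{m\lambda}\Big)\le C(\log\log m)^{d+1}.
\]
Let $\mathsf T=\hat Ag_\lambda(\hat A^T\hat A)\hat A^T$. By \eqref{eq:filter} again,
\[
|\hat A(\hat\theta-\theta^*)|\le|(\mathsf T-I)\hat A\theta^*|+|b|+|\mathsf T\bar\zeta|\le C\sqrt\lambda+C\epsilon+|\mathsf T\bar\zeta| .
\]
By \eqref{eq:tail}, $\hat A$ is within $C\epsilon$ of the map $\theta\mapsto SP_s\mathcal E\bar v_\theta$, which has rank at most $\mathcal N(\Lambda)$. So the eigenvalues of $\mathsf T$ lie in $[0,1]$, and at most $\mathcal N(\Lambda)$ of them exceed $C\epsilon^2/\lambda$. Thus
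\[
\E|\mathsf T\bar\zeta|^2\le\frac{\sigma^2}m\Big(\mathcal N(\Lambda)+Cq\frac{\epsilon^4}{\lambda^2}\Big)=\frac{\sigma^2\mathcal N(\Lambda)}m+o(\alpha_m).
\]
Apply \eqref{eq:norming} to $g=\bar v_{\hat\theta-\theta^*}$, replace $A$ by $\hat A$, and use \eqref{eq:repro}. This gives
\[
\|f_{\hat\theta}-f^*\|\le(1+o(1))|\mathsf T\bar\zeta|+C\sqrt\lambda+C\epsilon(1+|\hat\theta|).
\]
The last two terms have second moment $o(\alpha_m)$, which proves the $L^2$ bound. The uniform bound follows because $\|P_sg\|_\infty\le C\Lambda^{d/4}\|P_sg\|+C\epsilon\|g\|$ by \eqref{eq:tail}.
\end{proof}

\subsection{Evaluation Error Analysis}

\begin{lemma}\label{lem:eval}
Let $\beta=h^2$ and $Q\le N$. On average, Step 4 uses $o(N)$ queries and Step 5 uses at most $Q$. Condition on inputs in $\mathcal G$ and on $\hat\theta$. For every $x\in\M$, the unclipped output at $x$ differs from $f_{\hat\theta}(x)$ in root mean square by at most
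\[
(\log N)^C\,|\hat\theta|\,N^{-3/d}(Q+1)^{1/d-1/2}.
\]
\end{lemma}

\begin{proof}
The source of $w_v$ has size $B\le(\log N)^CN^{-2/d}|\hat\theta|$. We first explain how to estimate an increment of $e$. Let $z,z'\in\M$ be given, with $|z-z'|\le r$ and $h\le r\le1/16$. Take a frame $E$ at $z$, and put $\xi=E^T(z'-z)$ and $y_a=\Psi_{z,E}(a\xi)$. Then
\[
e(z')-e(z)=\int_0^1\nabla e(y_a)\cdot\dot y_a\,da,\qquad\dot y_a=\Pi_{y_a}E\,\mathsf g\,\xi,\qquad|\dot y_a|\le2r .
\]
Draw $a$ uniformly, and compute $y_a$ and $\dot y_a$ with error $C\tau$ by Lemma \ref{lem:local}. Run a walk from the computed point, and return the inner product of $\Xi_1$ with the computed velocity. By Theorem \ref{thm:walk}, the bias is at most $CBr/N$ and the second moment is at most $C(Br\log N)^2$. An average of $n\le N$ copies therefore has root mean square error at most
\begin{equation}\label{eq:incr}
CBr\log N/\sqrt{n+1}.
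\end{equation}
For $n=0$ we return $0$. The bound still holds, because Theorem \ref{thm:walk} implies $|e|+|\nabla e|\le CB\log N$. Averaging $\Xi_0$ gives the same bound, with $r=r_0$, for the values of $e$ on $\mathcal X_0$.

A point of $\mathcal X_j$ is within $2r_j$ of its parent, and $x$ is within $2r_J$ of its parent. The increments along the chain telescope to $e(x)$. By \eqref{eq:incr} and Minkowski's inequality, the total error is at most
\[
B(\log N)^C\Big(N^{-1/2}\sum_{j\le J}r_j^{1-d/2}+r_J(Q+1)^{-1/2}\Big).
\]
Since $c((Q+1)/N)^{1/d}\le r_J\le2h(Q+1)^{1/d}$, this is at most $B(\log N)^CN^{-1/d}(Q+1)^{1/d-1/2}$.

Finally, $|\mathcal X_j|\le Cr_j^{-d}$, $J\le C\log N$, and each copy costs at most $C\log N$ queries on average. So Step 4 costs at most $CN/\log N$ queries and Step 5 at most $CQ/\log N$.
\end{proof}

\subsection{Lower Bound Analysis}\label{sec:lower}

The first term of \eqref{eq:rate} follows from a classical argument \cite{GL,GLT}.

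\begin{lemma}\label{lem:known}
Fix $\M\in\mathbb M$. Every estimator, even one that knows $\M$, has worst-case risk over $\mathcal F_\M$ at least $(\kappa_\M-o(1))\alpha_m$.
\end{lemma}

\begin{proof}
Fix $a\in(0,1)$. Let $n=\mathcal N(at^{-1}\log m)$ and $L^2=R^2m^{-a}/n$. Then $\sum_{k\le n}\theta_k\varphi_k\in\mathcal F_\M$ whenever all $|\theta_k|\le L$. Give the coefficients independent priors with density proportional to $\cos^2(\pi\theta/2L)$. Each has Fisher information $m/\sigma^2$ in the data. By the van Trees inequality, the Bayes risk is at least
\[
\frac n{m/\sigma^2+\pi^2/L^2}=(a^{d/2}\kappa_\M+o(1))\alpha_m .
\]
Now let $a\uparrow1$.
\end{proof}

For the second term we hide many small bumps near the test point. In this subsection and in Appendix \ref{app:sens}, $h$ is a free small parameter with $8\pi/h\in\mathbb N$.

Let $\mathbb T=(\R/8\pi\mathbb Z)^d$, and let $\iota:\mathbb T\to\R^{2d}$ be its isometric embedding as a product of circles of radius $4$. Divide $\mathbb T$ into cubes of side $h$ with centers $z_j$. Fix a nonzero smooth radial function $b$ supported in $\{|z|<1/2\}$, with $\|\nabla^2b\|\le1/8$. Put $b_j=h^2b((\cdot-z_j)/h)$. For $\omega=(\omega_j)$ with entries in $[0,1]$, let
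\[
\M_\omega=\Big\{\big(\iota(x),\ \textstyle\sum_j\sqrt{\omega_j}\,b_j(x)\big):x\in\mathbb T\Big\}\subset\R^{2d+1}\subset\R^D .
\]
The parametrization has second derivative of norm at most $3/8$, and it shrinks distances by a factor of at most $\pi/2$. Since $\frac38(\frac\pi2)^2<1$, the first inequality of \eqref{eq:reach} holds. Thus $\M_\omega\in\mathbb M$ for small $h$.

We identify $\M_\omega$ with $\mathbb T$ carrying the metric $I+\sum_j\omega_j\nabla b_j\nabla b_j^T$. The target is
\[
f_\omega=e^{-s\Delta_\omega}g^*\in\mathcal F_{\M_\omega},\qquad g^*(x)=R\sin(x^1/4),
\]
where $x^1$ is the first coordinate. It depends smoothly on $\omega$. For $r>0$, let $\mathcal J(x)=\{j:|z_j-x-2re_1|\le r/2\}$ if $\cos(x^1/4)\ge1/2$, and $\mathcal J(x)=\emptyset$ otherwise. For a set $\mathcal U$ of indices, write $\partial_{\mathcal U}=\sum_{j\in\mathcal U}\partial/\partial\omega_j$. The following estimates are proved in Appendix \ref{app:sens}.

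\begin{lemma}\label{lem:sens}
Suppose $r\le c$ and $h/r\le c$. For all $\omega$, all $x,x'\in\mathbb T$ and all $\mathcal U\subset\mathcal J(x)$,
\begin{align}
\partial_{\mathcal U}f_\omega(x)&\ge c\,|\mathcal U|\,h^{d+2}r^{1-d},\label{eq:sens1}\\
|\partial_{\mathcal U}f_\omega(x')|+|\partial^2_{\mathcal U}f_\omega(x')|&\le C\,\Theta_x(x'),\qquad\Theta_x(x')=\int_{|y-x|\le3r}|x'-y|^{1-d}\,dy .\label{eq:sens2}
\end{align}
\end{lemma}

Note that $\Theta_x\le C$ and $\int\Theta_x\le Cr^d$.

\begin{theorem}\label{thm:lower}
If $D\ge2d+1$, $m\le N$ and $0\le Q\le N$, then $\mathcal R_0(m,N,Q)\ge cN^{-6/d}(Q+1)^{2/d-1}$.
\end{theorem}

\begin{proof}
Put $K=C_1(Q+1)$. Let $h$ be the largest admissible value with $Nh^d\le c_1$, and let $r=hK^{1/d}$. We choose first $C_1$ large and then $c_1$ small. As $r^d\le2C_1c_1$, Lemma \ref{lem:sens} applies. Draw the $\omega_j$ independently with density $p(u)\propto u^3(1-u)^3$.

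\emph{Many cubes remain unseen.} The oracle returns the exact projection of $z$ onto $\M_\omega$ if $\dist(z,\M_0)\le3/4$, and returns $0$ otherwise. In the first case, let $z_0'$ be the projection of $z$ onto $\M_0$. By \eqref{eq:reach},
\[
|z-y|^2\ge|z-z_0'|^2+\tfrac14|y-z_0'|^2\qquad(y\in\M_0).
\]
Since $\M_\omega$ is a displacement of $\M_0$ by at most $Ch^2$, the answer lies over a point within $Ch$ of $z_0'$. It is thus determined by the $\omega_j$ of at most $C$ cubes, and this set of cubes depends only on $z$. We say that the query \emph{touches} them. Each input, and the test point, touches the cube containing it.

Let $\mathcal U$ be the set of cubes in $\mathcal J(X)$ that are never touched. Given $\omega$, the point $X$ is independent of the training stage and has density between $c$ and $C$ on $\mathbb T$. So $\E|\mathcal J(X)|\ge cK$, and a cube touched in training lies in $\mathcal J(X)$ with probability at most $Cr^d$. By the choice of $C_1$ and $c_1$,
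\begin{equation}\label{eq:untouched}
\E|\mathcal U|\ge cK-CNh^dK-C(Q+1)\ge cK/2 .
\end{equation}

\emph{The posterior.} Fix the learner's random seed, the labels, and the positions in $\mathbb T$ of the inputs and of $X$. As a function of $\omega$, the run of the learner is then a decision tree that reads only touched coordinates. Let $\mathcal T$ consist of these fixed data together with $\mathcal U$ and $(\omega_j)_{j\notin\mathcal U}$. The prediction is a function of $\mathcal T$. Given $\mathcal T$, the vector $(\omega_j)_{j\in\mathcal U}$ has density proportional to $e^{-\Upsilon}$ on $[0,1]^{\mathcal U}$, where
\[
\Upsilon=-\sum_{j\in\mathcal U}\log p(\omega_j)+(N+1)\log\vol\M_\omega+\frac1{2\sigma^2}\sum_{i\le m}(y_i-f_\omega(x_i))^2 .
\]
The volume elements at the sample points do not appear, because they depend only on touched coordinates. The density vanishes to third order on the boundary. Integrating by parts conditionally on $\mathcal T$ gives
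\[
\E\big[(f_\omega(X)-\hat f(X))\,\partial_{\mathcal U}\Upsilon\big]=\E\,\partial_{\mathcal U}f_\omega(X),\qquad\E(\partial_{\mathcal U}\Upsilon)^2=\E\,\partial_{\mathcal U}^2\Upsilon .
\]

We have $|\partial_{\mathcal U}^2\log\vol\M_\omega|\le Cr^d$. Together with \eqref{eq:sens2}, this gives
\[
\partial_{\mathcal U}^2\Upsilon\le\sum_{j\in\mathcal J(X)}\Big(\frac3{\omega_j^2}+\frac3{(1-\omega_j)^2}\Big)+CNr^d+C\sum_{i\le m}(1+|\zeta_i|)\,\Theta_X(x_i).
\]
The right side does not involve $\mathcal U$, so it does not matter that the queries may depend on the noise. Its expectation is at most $CK+CNr^d\le CK$. By the Cauchy--Schwarz inequality, \eqref{eq:sens1} and \eqref{eq:untouched},
\[
\E|\hat f(X)-f_\omega(X)|^2\ge c\,\frac{(Kh^{d+2}r^{1-d})^2}K=c\,h^6K^{2/d-1}.
\]
Since $h\ge cN^{-1/d}$, this proves the theorem.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:fast}}

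\emph{Proof of Theorem \ref{thm:main}.} An exact oracle is a $\delta$-oracle. The lower bound therefore follows from Theorem \ref{thm:lower} and from Lemma \ref{lem:known} applied to $\M_0$.

For the upper bound, $h^4(\log N)^C\to0$, so Lemmas \ref{lem:matrix} and \ref{lem:eval} show that the budgets are respected. By \eqref{eq:heat}, $\|f^*\|_\infty\le C\le\log m$, so clipping cannot increase the error. The event that $\mathcal G$ or the conclusion of Lemma \ref{lem:matrix} fails contributes at most $8m^{-2}\log^2m=o(\alpha_m)$ to the risk. On its complement, Lemmas \ref{lem:est} and \ref{lem:eval} and Minkowski's inequality give \eqref{eq:upper}. \qed

\medskip\noindent
\emph{Proof of Theorem \ref{thm:fast}.} Here $\mathfrak F(T,y,\Pi)=(0,\Pi\nabla v(y))$, which takes $D(\log m)^C$ operations to evaluate. The cost bounds follow from Theorem \ref{thm:walk} and Lemma \ref{lem:matrix}. At prediction time the source has size $B\le(\log m)^C|\hat\theta|$. An average of $n$ walks has mean squared error at most $CB^2(m^{-2}+n^{-1}\log^2m)$. Its expectation is $o(1/m)$ when $n=m(\log m)^{C'}$ with $C'$ large. The bad events are handled as above. Both upper bounds now follow from Lemma \ref{lem:est} and \eqref{eq:weyl}, and Lemma \ref{lem:known} gives the matching lower bound. \qed

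\begin{thebibliography}{99}\small
\bibitem{AL} E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47, 2019.
\bibitem{BK} V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{BPR} F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity} 23, 2007.
\bibitem{BJL} J. Blanchet, J. Jin and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
\bibitem{BLW} J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.
\bibitem{CD} Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
\bibitem{CW} X. Cheng and N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383.
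\bibitem{Davies} E. B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.
\bibitem{DWW} D. B. Dunson, H.-T. Wu and N. Wu. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. \emph{Appl. Comput. Harmon. Anal.} 55, 2021.
\bibitem{Federer} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{GLV} N. Garc\'ia Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{GLT} Y. K. Golubev, B. Y. Levit and A. B. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. \emph{Bernoulli} 2, 1996.
\bibitem{HHS} J. Harlim, D. Huang and J. Song. Diffusion maps kernel ridge regression. arXiv:2608.09623.
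\bibitem{HMKY} J. He, G. Ma, J. Kang and Y. Yang. Scalable Bayesian inference for heat kernel Gaussian processes on manifolds. arXiv:2405.13342.
\bibitem{H98} S. Heinrich. Monte Carlo complexity of global solution of integral equations. \emph{J. Complexity} 14, 1998.
\bibitem{H06} S. Heinrich. The randomized information complexity of elliptic PDE. \emph{J. Complexity} 22, 2006.
\bibitem{HSSZ} Z. Hui, C. Sheng, B. Su and T. Zhou. A modified projected walk on spheres method for elliptic equations on high-dimensional embedded manifolds: algorithm and error estimates. arXiv:2606.21883.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc., 1968.
\bibitem{LW} J. Lafferty and L. Wasserman. Statistical analysis of semi-supervised regression. \emph{NIPS}, 2007.
\bibitem{LY} P. Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.} 156, 1986.
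\bibitem{MRD} A. McRae, J. Romberg and M. Davenport. Sample complexity and effective dimension for regression on manifolds. \emph{NeurIPS}, 2020.
\bibitem{Niu} M. Niu, P. Cheung, L. Lin, Z. Dai, N. Lawrence and D. Dunson. Intrinsic Gaussian processes on complex constrained domains. \emph{J. R. Stat. Soc. B} 81, 2019.
\bibitem{Niyogi} P. Niyogi. Manifold regularization and semi-supervised learning: some theoretical analyses. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{PLSC} A. Parashar, D. Long, D. Saha and K. Choromanski. Manifold random features. arXiv:2602.03797.
\bibitem{SY} D. Sanz-Alonso and R. Yang. Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. arXiv:2008.11809.
\bibitem{XJS} W. Xia, J. Jiang and L. Shi. Diffusion-based semi-supervised spectral algorithm for regression on manifolds. arXiv:2410.14539.
\bibitem{XS} W. Xia and L. Shi. Spectral algorithms on manifolds through diffusion. arXiv:2403.03669.
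\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

Let $Z$ be the matrix whose columns are the vectors $c_l-\tilde x$ of length at most $8\varrho$. There are at most $C$ of them, so $\|\Pi_x^\perp Z\|\le C\varrho^2$. For each unit $e\in T_x\M$, some landmark is within $2\varrho$ of $\pr(x+4\varrho e)$, so $|Z^Te|\ge\varrho$. Hence the $d$-th singular value of $Z$ is at least $\varrho$. The matrix $E_0=(e_1,\dots,e_d)$ of leading left singular vectors therefore satisfies $\|\Pi_x^\perp E_0\|\le C\varrho\le1/2$.

By \eqref{eq:pr} and $\delta\le\tau^2$,
\[
\tau^{-1}\big(\mathcal O(\tilde x+\tau e_i)-\tilde x\big)=\Pi_xe_i+O(\tau).
\]
The matrix $\Pi_xE_0$ is well conditioned. Orthonormalizing the computed vectors gives $\tilde E$, orthonormalizing $\Pi_xE_0$ gives $E$, and $\|\tilde E-E\|\le C\tau$.

Let $y=\Psi_{x,E}(\xi)$. By \eqref{eq:reach}, $|y-x|\le0.07$. Starting from $\tilde y_0=\tilde x$, iterate
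\[
\tilde y_{k+1}=\mathcal O\big(\tilde x+\tilde E\xi+(I-\tilde E\tilde E^T)(\tilde y_k-\tilde x)\big),
\]
and put $y_k'=\pr\tilde y_k$. The queried point equals $y+\Pi_x^\perp(y_k'-y)+O(\tau)$. If $|y_k'-y|\le0.1$, then \eqref{eq:reach} gives
\[
|\Pi_x^\perp(y_k'-y)|\le\big(\tfrac12|y_k'-y|+|y-x|\big)|y_k'-y|\le\tfrac18|y_k'-y| .
\]
Thus $|y_{k+1}'-y|\le\frac14|y_k'-y|+C\tau$. By induction, $C\log N$ iterations suffice. \qed

\section{Proof of Theorem \ref{thm:walk}}\label{app:walk}

\emph{Step 1: an integral equation that involves only tangent planes.} Let $G_u(\xi)=(4\pi u)^{-d/2}e^{-|\xi|^2/4u}$. Let $\chi_0$ be a smooth radial cutoff that equals $1$ for $|\xi|\le1/32$ and is supported in $\{|\xi|<1/16\}$. Given a frame $E$ at $x$, set
\[
\phi_u(\xi)=\chi_0(\xi)\,G_u(\xi)\,\big(1,\ E\xi/(2u)\big)\in\R\times\R^D,
\]
and let $\phi_u'$ be its Jacobian in $\xi$. Define two linear maps on $\R\times\R^D$ by
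\begin{align*}
\mathsf K(p_0,p_1)&=\Big(\sum_i\partial_{\xi_i}^2\phi_u-\gamma\,\partial_u\phi_u\Big)p_0+\phi_u'\,(\mathsf g-\gamma I)E^Tp_1,\\
\mathsf S(p_0,p_1)&=\gamma\phi_u\,p_0-\gamma\phi_u'E^Tp_1 .
\end{align*}
Where $\chi_0=1$, the function $\phi_u$ solves the Euclidean heat equation. Together with \eqref{eq:metric}, this gives, for $u\le s$,
\begin{equation}\label{eq:KS}
\|\mathsf K\|\le Cu^{-1/2}G_{2u}(\xi),\qquad\|\mathsf S\|\le Cu^{-1}G_{2u}(\xi).
\end{equation}

Let $W=(w,\nabla w)$. In the chart we have $\nabla_\xi w=\mathsf gE^T\nabla w$, and \eqref{eq:pde} reads
\[
\gamma\,\partial_Tw=\dv_\xi\big(\gamma E^T(\nabla w+F_1)\big)+\gamma F_0 .
\]
Put $\Phi(u)=\int\phi_u\gamma\,w(T-u,\Psi_{x,E}(\xi))\,d\xi$. Then $\Phi(T)=0$. Also $\Phi(0+)=W(T,x)$, because $\xi G_u/(2u)=-\nabla G_u$, $\gamma(0)=1$ and $\nabla\gamma(0)=0$. Differentiate $\Phi$, integrate by parts, and use $\int(w\sum_i\partial_{\xi_i}^2\phi_u+\phi_u'\nabla_\xi w)\,d\xi=0$. This gives $-\Phi'(u)=\int(\mathsf KW+\mathsf SF)\,d\xi$, and therefore
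\begin{equation}\label{eq:volterra}
W(T,x)=\int_0^T\!\!\int(\mathsf KW+\mathsf SF)\big(T-u,\Psi_{x,E}(\xi)\big)\,d\xi\,du=:(\mathcal KW+\mathcal SF)(T,x).
\end{equation}
As $\chi_0$ is radial, $\mathcal K$ and $\mathcal S$ do not depend on the choice of $E$.

\emph{Step 2: truncation.} By \eqref{eq:access} and \eqref{eq:reach}, $F(T,\cdot)$ is $2BN^3$-Lipschitz. Since $\int\phi_u'\,d\xi=0$, we may subtract $F_1(T-u,x)$ from $\gamma F_1$ in the integral of $\mathsf SF$. This yields $|\int\mathsf SF\,d\xi|\le CBN^3u^{-1/2}$. By \eqref{eq:KS}, the operator $\mathcal K^k$ has norm at most $C^k/\Gamma(k/2+1)$ on bounded functions. Hence $\|W\|_\infty\le CBN^3$.

Put $\eta=N^{-9}$, and define $\mathcal K_\eta,\mathcal S_\eta$ by restricting the integrals in \eqref{eq:volterra} to $u\ge\eta$. The omitted part of \eqref{eq:volterra} is at most $CBN^3\sqrt\eta$. The powers of $\mathcal K_\eta$ obey the same summable bound, so
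\begin{equation}\label{eq:trunc}
\Big\|W-\sum_{k\ge0}\mathcal K_\eta^k\mathcal S_\eta F\Big\|_\infty\le CBN^{-3/2}.
\end{equation}

\emph{Step 3: the walk with exact geometry.} Draw $n\ge0$ with $\mathbb P(n=k)=2^{-k-1}$, and draw independent uniform variables $\vartheta_i$ on $[0,1]$. Put $T_0=s$ and $T_{i+1}=T_i-u_i$. Here $u_i=T_i\vartheta_i^2$ for $i<n$, and $u_n$ has density $1/(u\log(s/\eta))$ on $(\eta,s)$. Draw $\xi_i$ with density $G_{2u_i}$. Return $0$ if $u_i\notin[\eta,T_i]$ or $|\xi_i|>1/16$ for some $i\le n$.

Otherwise let $z_0=x$ and $z_{i+1}=\Psi_{z_i,E_i}(\xi_i)$, where $E_i$ is a frame at $z_i$. Evaluating $\mathsf K$ and $\mathsf S$ at the corresponding step, put
\[
\mathsf L_i=\frac{4\sqrt{T_iu_i}\,\mathsf K}{G_{2u_i}(\xi_i)}\quad(i<n),\qquad\mathsf L_n=\frac{2u_n\log(s/\eta)\,\mathsf S}{G_{2u_n}(\xi_n)},
\]
and return $\Xi^\circ=\mathsf L_0\cdots\mathsf L_nF(T_{n+1},z_{n+1})$. For $i<n$, $u_i$ has conditional density $1/(2\sqrt{T_iu})$. Hence $\E\,\Xi^\circ$ is the series in \eqref{eq:trunc} at $(s,x)$.

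By \eqref{eq:KS}, $\|\mathsf L_i\|\le C\sqrt{T_i}$ for $i<n$, and $\|\mathsf L_n\|\le C\log N$. Since $\E(1-\vartheta_i^2)^j\le j^{-1/2}$, for $k\ge1$ we have
\[
\E\Big[\prod_{i<n}T_i\ \Big|\ n=k\Big]\le\frac{s^k}{\sqrt{(k-1)!}} .
\]
Consequently, for every constant $C'$,
\begin{equation}\label{eq:moment}
\E\Big[(C')^{n}\prod_{i<n}T_i\Big]\le C .
\end{equation}
In particular $\E|\Xi^\circ|^2\le CB^2\log^2N$.

\emph{Step 4: the walk with queries.} The actual walk starts at $\tilde z_0=\tilde x$ and uses the same $n,u_i,\xi_i$. It computes points $\tilde z_i$ and matrices $\tilde E_i$ by Lemma \ref{lem:local}. In the weights and in $\mathfrak F$, it replaces $z_i,E_i,\Pi_{z_i}$ by $\tilde z_i,\tilde E_i,\tilde E_i\tilde E_i^T$. Since $\E n=1$ and all $D\times D$ matrices can be kept in factored form, the cost is as stated.

We couple the two walks by taking $E_i$ to be a frame at $z_i$ closest to $\tilde E_i$. Let $d_i=|\tilde z_i-z_i|+\tau$. By \eqref{eq:reach}, $\|\tilde E_i-E_i\|\le Cd_i$. By \eqref{eq:bilip}, $\Psi_{z,E}(\xi)$ is Lipschitz in $(z,E)$. Thus $d_{i+1}\le Cd_i$, and $d_i\le C^{i+1}\tau\log N$.

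For $i<n$ and $u_i\ge\eta$, the weight $\mathsf L_i$ is a polynomial in $E,\mathsf g,\gamma$ with coefficients at most $C\sqrt{T_i}/\eta$. For $\mathsf L_n$ the coefficients are at most $C\log N$. In both walks, $\mathsf g$ and $\gamma$ are Lipschitz functions of a matrix $E^T\Pi E$ with spectrum in $[1/2,1]$. Compare each computed weight with the exact weight of the step from $\pr\tilde z_i$. Since $\tau\le\eta$, the computed weights obey the same bounds as in Step 3. Replacing one factor at a time and using \eqref{eq:access}, we obtain
\[
|\Xi-\Xi^\circ|\le C^{n+1}B\,(\eta^{-1}+N^3)\,\tau\log^2N\prod_{i<n}\sqrt{T_i}.
\]
By \eqref{eq:moment}, the root mean square of this difference is at most $CBN^{-2}\log^2N$. Together with \eqref{eq:trunc} and Step 3, this proves the theorem. \qed

\section{Proof of Lemma \ref{lem:control}}\label{app:control}

For $\beta=1$, take $U_v(T,x)=v(x)$ and $\mathfrak F(T,y,\Pi)=(0,\Pi\nabla v(y))$.

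Now let $\beta=h^2$. Fix a sequence in $\mathbb M$ that is dense for the Hausdorff distance. Let $\tilde\M$ be its first member that passes within $h^2$ of every input. In this appendix, tildes denote objects belonging to $\tilde\M$. We first check the usual second-order reconstruction bounds (compare \cite{AL}): on $\mathcal G$, for $x\in\M$ and $p=\widetilde{\pr}\,x$,
\begin{equation}\label{eq:close}
|x-p|\le Ch^2,\qquad\|\Pi_x-\tilde\Pi_p\|\le Ch .
\end{equation}
Certainly $|x-p|\le2h$. Apply \eqref{eq:reach} on both manifolds. Every input $x_i$ within $5h$ of $x$ then satisfies
\[
\big|(x-p)+\tilde\Pi_p^\perp\Pi_x(x_i-x)\big|\le Ch^2 .
\]
Let $a=\|\tilde\Pi_p^\perp\Pi_x\|=\|\Pi_x-\tilde\Pi_p\|$, attained at a unit vector $e\in T_x\M$. Choose an input within $h$ of $x$ and another within $h$ of $\pr(x+3he)$. Subtracting their two inequalities gives $a(h-Ch^2)\le Ch^2$, so $a\le Ch$. Either inequality then gives $|x-p|\le Ch^2$.

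Let $\tilde u(T,\cdot)=\tilde P_T(v|_{\tilde\M})$. The maximum principle gives $|\partial_T\tilde u|\le\|\tilde\Delta v\|_\infty\le C\|v\|_{C^2}$. The identity $\tilde u=v-\int_0^T\tilde P_u\tilde\Delta v\,du$ and \eqref{eq:heat} give $|\nabla\tilde u|\le C\|v\|_{C^2}$. For $z\in\R^D$ with $|z|\le h^2$, put
\[
U^z(T,x)=\tilde u\big(T,\widetilde{\pr}(x+z)\big).
\]
Define $U_v$ as the average of $U^z$ over this ball. Claim (i) follows from \eqref{eq:close}.

At a point with normal displacement $n$ from $\tilde\M$, the differential of $\widetilde{\pr}$ is $\mathsf D=(I-\mathsf A_n)^{-1}\tilde\Pi$. Here $\mathsf A_n$ is the shape operator, and $\|\mathsf A_n\|\le|n|$. At $x+z$ we have $|n|\le Ch^2$, and $\|\Pi_x\tilde\Pi^\perp\Pi_x\|\le Ch^2$ by \eqref{eq:close}. So the pulled-back metric $\mathsf G=\Pi_x\mathsf D^T\mathsf D\,\Pi_x$, regarded as an operator on $T_x\M$, is $I+O(h^2)$.

The map $x\mapsto\widetilde{\pr}(x+z)$ is a local isometry from $(\M,\mathsf G)$ to $\tilde\M$. With $\mathsf j=\sqrt{\det\mathsf G}$, we therefore have $\mathsf j\,\partial_TU^z=\dv(\mathsf j\,\mathsf G^{-1}\nabla U^z)$. It follows that $P_TU^z(0,\cdot)-U^z(T,\cdot)$ solves \eqref{eq:pde} with
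\[
F_0=(\mathsf j-1)\,\partial_T\tilde u,\qquad F_1=(I-\mathsf j\,\mathsf G^{-1})\,\Pi_x\mathsf D^T\nabla\tilde u .
\]
This source has the form $\mathfrak F_0(T,x+z,\Pi_x)$ for a function $\mathfrak F_0$ known to the learner. The formula remains defined when $(x,\Pi_x)$ is replaced by any $(y',\Pi')$ within distance $h^2$. There it is bounded by $B=Ch^2\|v\|_{C^2}$ and is $C\|v\|_{C^2}$-Lipschitz in $\Pi'$.

Let $\mathfrak F(T,y',\Pi')$ be the average of $\mathfrak F_0(T,y'+z,\Pi')$ over $z$. Set it to $0$ where it is undefined or exceeds $B$ in norm. The uniform laws on the balls of radius $h^2$ about $y$ and $y'$ are within $D|y-y'|/h^2$ in total variation. Since $D/h^2\le N^2$, \eqref{eq:access} holds within distance $h^2$ of $(y,\Pi_y)$. At larger distances it follows from $|\mathfrak F|\le B$. This proves (ii). \qed

\section{Proof of Lemma \ref{lem:sens}}\label{app:sens}

We work in the coordinates of $\mathbb T$. Let $\gamma$ be the volume element of $\M_\omega$, and let $\mathsf a$ be $\gamma$ times the inverse metric. Then $w=e^{-T\Delta_\omega}g^*$ solves $\gamma\,\partial_Tw=\dv(\mathsf a\nabla w)$. Primes denote $\partial_{\mathcal U}$. The fields $\mathsf a',\mathsf a'',\gamma',\gamma''$ are $O(h^2)$ and are supported in the cubes of $\mathcal U$, where $r\le|y-x|\le3r$.

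Differentiating the equation shows that $w'$ and $w''$ vanish at $T=0$ and solve it with an added source $F_0+\dv F_1$. The sources are, respectively,
\[
(F_0,F_1)=(-\gamma'\partial_Tw,\ \mathsf a'\nabla w),\qquad(F_0,F_1)=(-\gamma''\partial_Tw-2\gamma'\partial_Tw',\ \mathsf a''\nabla w+2\mathsf a'\nabla w').
\]
By Duhamel's formula, their values at $(s,x')$ are
\begin{equation}\label{eq:duhamel}
\int_0^s\!\!\int_{\mathbb T}\big[H_u(x',y)F_0(s-u,y)-\nabla_yH_u(x',y)\cdot F_1(s-u,y)\big]\,dy\,du .
\end{equation}
By \eqref{eq:heat} and $d\ge3$, we will be able to use
\begin{equation}\label{eq:green}
\int_0^s\Gamma_u(x',y)\,du\le C|x'-y|^{2-d},\qquad\int_0^su^{-1/2}\Gamma_u(x',y)\,du\le C|x'-y|^{1-d}.
\end{equation}

\emph{Proof of \eqref{eq:sens2}.} By \eqref{eq:duhamel} and \eqref{eq:green}, it suffices to show that both sources are bounded by $C$. Rescale space by $h$ and time by $h^2$. All derivatives of $\mathsf a$, $\gamma$, $h^{-2}\mathsf a'$, $h^{-2}\gamma'$ and $g^*$ are then bounded independently of $h$, $\omega$ and $\mathcal U$. Since $|w|\le R$, local Schauder estimates up to the initial time \cite[Chapter IV]{LSU} give, in the original variables,
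\[
|\partial_T^k\nabla^lw|\le C_{k,l}\,h^{-2k-l}.
\]
The source $\dv(\mathsf a'\nabla w)-\gamma'\partial_Tw$ of $w'$ obeys the same bounds. The maximum principle gives $|w'|\le C$. The Schauder estimates then give $|\nabla w'|\le Ch^{-1}$ and $|\partial_Tw'|\le Ch^{-2}$. Both pairs $(F_0,F_1)$ are therefore bounded.

\emph{Proof of \eqref{eq:sens1}.} By linearity we may take $\mathcal U=\{j\}$. Let $w_0=e^{-T/16}g^*$ be the solution for the flat metric. Since $(\Delta_\omega-\Delta_0)w_0=O(h)$, Duhamel's formula and \eqref{eq:heat} give $|\nabla w-\nabla w_0|\le Ch$. Also $|\partial_Tw|\le\|\Delta_\omega g^*\|_\infty\le C$. For $y$ in cube $j$ it follows that
\begin{equation}\label{eq:gradw}
\nabla w(s-u,y)=\nabla w_0(s,x)+O(r+u),\qquad\nabla w_0(s,x)=\tfrac R4e^{-s/16}\cos(x^1/4)\,e_1 .
\end{equation}

We next find the leading singularity of $\nabla_yH_u$. Let $\mathbf z(y)\in\R^D$ be the chord joining the points of $\M_\omega$ over $x$ and $y$. Let $n$ be its normal part at $y$, and let $\vec H$ be the trace of the second fundamental form at $y$. Put $\phi_u(y)=(4\pi u)^{-d/2}e^{-|\mathbf z|^2/4u}$. Direct differentiation gives
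\[
k_u:=-(\partial_u+\Delta_\omega)\phi_u=-\Big(\frac{|n|^2}{4u^2}+\frac{n\cdot\vec H}{2u}\Big)\phi_u .
\]
As $|n|\le|\mathbf z|^2/2$ and $|\vec H|\le d$, we have $|k_u|\le C\Gamma_u(x,\cdot)$. Now $H_u(x,\cdot)-\phi_u=\int_0^uP_{u-a}k_a\,da$. By \eqref{eq:heat} and convolution of Gaussians, the gradient of this difference is at most $C\sqrt u\,\Gamma_u$, with a smaller $c$ in $\Gamma$.

Let $s_d$ be the area of the unit sphere in $\R^d$. Then $\int_0^\infty\phi_u\,du=|\mathbf z|^{2-d}/((d-2)s_d)$, and $\int_s^\infty|\nabla\phi_u|\,du\le C$. On cube $j$ we have $|\mathbf z|^2=|y-x|^2+O(r^3)$ and $\nabla|\mathbf z|^2=2(y-x)+O(r^2)$. Using \eqref{eq:green}, we obtain there
\begin{equation}\label{eq:gradH}
\int_0^s\nabla_yH_u(x,y)\,du=-\frac{z_j-x}{s_d|z_j-x|^d}+O\big(r^{1-d}(r+h/r)\big).
\end{equation}

Finally, $\mathsf a'=\frac12|\nabla b_j|^2I-\nabla b_j\nabla b_j^T+O(h^4)$ on cube $j$. Since $b$ is radial,
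\[
\int\mathsf a'\,dy=\Big(\frac12-\frac1d\Big)\|\nabla b\|_{L^2}^2\,h^{d+2}I+O(h^{d+4}).
\]
Insert this, \eqref{eq:gradw} and \eqref{eq:gradH} into \eqref{eq:duhamel} with $x'=x$. By \eqref{eq:green}, the term with $F_0$ and the error in \eqref{eq:gradw} contribute $O(h^{d+2}r^{2-d})$. Hence
\[
\frac{\partial f_\omega(x)}{\partial\omega_j}=h^{d+2}\Big[\Big(\frac12-\frac1d\Big)\|\nabla b\|_{L^2}^2\,\frac{(z_j-x)\cdot\nabla w_0(s,x)}{s_d|z_j-x|^d}+O\big(r^{1-d}(r+h/r)\big)\Big].
\]
For $d\ge3$ and $j\in\mathcal J(x)$, the first term in the bracket is at least $cr^{1-d}$. It dominates the error when $r$ and $h/r$ are small. \qed

\end{document}
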